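# Language Models Stay Injective at Every Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Nikolaou et al. proved that a decoder-only Transformer almost surely maps distinct prompts to distinct last-token states. Their theorem requires analytic activations, a density on all initial parameters, and plain gradient descent with step sizes in $(0,1)$. Later work reaches Adam for almost every learning rate and leaves out Muon and gradient clipping. We prove almost-sure injectivity for **every** learning-rate schedule under momentum, Adam, AdamW and Muon, provided weight decay does not erase the weights in a single step. The theorem covers pre-norm models with untied embeddings. It allows ReLU, expert routing, rotary positions, and initialization with unit gains and zero biases. For RMSNorm models it also allows global gradient clipping. We show that Adam's stabilizer is needed: without it, one step can create collisions with positive probability.

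## 1 Introduction

Does a hidden state of a trained language model determine the prompt? Nikolaou et al. (2026) showed that it almost surely does in an idealized setting. Collisions occupy a null set of parameters, and a gradient step maps a law with a density to another such law.

This argument does not reach the usual training recipes. Gains start at one and biases at zero, so the initial law has no density. Adam's moment estimates are determined by the trajectory, so its full state has no density either. ReLU, routing and clipping are not analytic.

Vigasio and Li (2027), working with diffusion models, avoid the first two problems by treating the learning rate as a variable. Their conclusion holds outside an unspecified null set of learning rates, so it cannot be applied to a given rate.

**Our approach.** We hold the hyperparameters fixed and vary the scale of the initial embeddings. As this scale tends to infinity, normalization drives the gradient of everything below the readout to zero. In the limit, training cannot destroy the separation of two prompts, however large its steps are.

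We transfer this fact to ordinary initializations by analytic continuation. Continuation may change the signs of square roots, turning Adam's denominator $\varepsilon+\sqrt v$ into $\varepsilon-\sqrt v$. Most of the proof controls these other branches.

**Main result.** Fix a pre-norm Transformer with untied embeddings and a standard initialization. Train it with one of the optimizers above, using any schedule. With probability one, at every step $t$, after every block $\ell$ and in every coordinate $i$,
$$
s\ne s'\quad\Longrightarrow\quad r^\ell_i(s;\theta_t)\ne r^\ell_i(s';\theta_t),
$$
where $r^\ell$ is the last-token state. Rotary models have one unavoidable exception, namely two repetitions of the same token. Theorem 2.2 gives the exact hypotheses.

**Significance.** The table compares the available guarantees for training.

| | Nikolaou et al. | Vigasio and Li | This paper |
|---|---|---|---|
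| Learning rate | in $(0,1)$ | almost every | every |
| Adam, AdamW | no | under an extra hypothesis | yes |
| Muon | no | no | yes |
| Global clipping | no | no | Theorem 2.2(a), (c) |
| Unit gains, zero biases | no | yes | yes |
| Activations | analytic | analytic | also ReLU and routing |

In particular, we cover the Llama recipe at its actual hyperparameters, in exact arithmetic: RMSNorm, rotary positions, SwiGLU, an untied readout and clipped AdamW.

## 2 Training creates no collisions

**Summary.** We state a zero-set principle for the computations that occur in training. We then state the injectivity theorem and describe its limits.

**Approach.** The model is defined in Appendix B. Its *readout* $(U,\gamma,\beta)$ consists of the output matrix and the gain and bias of the final normalization. All other parameters form its *body*. The $i$-th *column* of the readout is $(U_i,\gamma_i,\beta_i)$, where $U_i$ is the $i$-th column of $U$.

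A *formula* is a finite computation built from real constants, sums, products, reciprocals and Euclidean norms. It may also apply functions that are meromorphic on $\mathbb C$ and finite and real on $\mathbb R$, such as $\exp$, $\tanh$, GELU and SiLU.

A *signing* attaches a sign to each norm in a formula. The all-positive signing is ordinary evaluation. A point is *safe* if no signing divides by zero there. For a scalar formula $f$, let $Z(f)$ be the set of points at which some signing is defined and returns $0$. A safe point outside $Z(f)$ is a *witness*.

**Theorem 2.1 (Zero sets of formulas).** *If $Z(f)$ misses a neighborhood of $x^\star$, then it meets every line through $x^\star$ in a countable set. In particular, it is Lebesgue-null.*

*Sketch of proof (full proof in Appendix A.1).* Along a line, a signing extends to a connected Riemann surface lying over all but countably many points of $\mathbb C$. Over a real point, every sheet is again a signing. The identity theorem finishes the argument. ∎

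Let $g_\tau=\nabla\mathcal L_\tau(\theta_\tau)$, where $\mathcal L_\tau$ is a weighted cross-entropy loss on a finite batch. We consider training runs of the form
$$
\theta_t=D_t\theta_0+F_t(g_0,\dots,g_{t-1}).\tag{1}
$$
Here $D_t$ multiplies each parameter tensor by a nonzero scalar. The formula $F_t$ is *stabilized*: the origin is safe, and every signing returns $0$ there.

The losses and the pairs $(D_t,F_t)$ are selected from fixed countable families by an arbitrary rule, which may inspect $\theta_0$. This permits any fixed real hyperparameters, adaptively chosen rational ones, and adversarial batches.

We call $F_t$ *separable* if it consists of one formula for the body and one for each readout column, each reading only the gradients of its own parameters. It is *separable after clipping* if it is a separable stabilized formula applied to $\kappa_0g_0,\dots,\kappa_{t-1}g_{t-1}$, where each $\kappa_\tau$ is either $1$ or $c/(\|g_\tau\|+\varepsilon_c)$ for fixed $c,\varepsilon_c>0$. These are the two branches of global norm clipping as implemented in PyTorch.

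**Example.** AdamW performs
$$
\theta_{\tau+1}=(1-\eta_\tau\lambda)\theta_\tau-\eta_\tau\frac{\hat m_\tau}{\sqrt{\hat v_\tau}+\varepsilon}.
$$
In each coordinate, $\hat m_\tau$ is linear in the past gradients and $\sqrt{\hat v_\tau}$ is a weighted Euclidean norm of them. Unrolling gives (1) with a separable $F_t$ whenever $\varepsilon>0$ and $\eta_\tau\lambda\ne1$. The same holds for SGD, momentum, Adagrad, RMSProp and AMSGrad.

Muon (Jordan et al., 2024) applies odd matrix polynomials to $M/(\|M\|_F+\varepsilon)$, where $M$ is a momentum matrix. Used on the hidden matrices, with AdamW elsewhere, it too is stabilized and separable.

**Theorem 2.2 (Injectivity at every learning rate).** *Take the model and initialization of Appendix B, trained by (1). Assume one of the following:*

- *(a) the final gain $\gamma$ is initialized at random;*
- *(b) every $F_t$ is separable;*
- *(c) every $F_t$ is separable after clipping, the model uses RMSNorm with no final bias, and $U$ is initialized at random.*

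*Then, for almost every initialization, every run satisfies*
$$
r_i^\ell(s;\theta_t)\ne r_i^\ell(s';\theta_t)
$$
*for all $t\ge0$, $\ell\in[L]$, $i\in[d]$ and all prompts $s\ne s'$. With rotary positions, we exclude the pairs $s=a^m$, $s'=a^{m'}$ for a single token $a$.*

*Sketch of proof (full proof in Appendix C).* Fix all discrete choices, such as activation patterns, and scale the embeddings by $1/\rho$. Up to a positive factor, the difference of the two trained states is a formula in $\rho$ and the initialization. At $\rho=0$ the body receives no gradient, and generic bodies separate the prompts under every signing. Each of (a)–(c) ensures that the readout can be trained in this limit without dividing by zero. We obtain a witness, and Theorem 2.1 applies. ∎

For linear updates, meromorphy is unnecessary. The next statement therefore contains the main theorem of Nikolaou et al.

**Proposition 2.3 (Gradient descent).** *For SGD with or without momentum, and with arbitrary step sizes, the conclusion of Theorem 2.2 holds even if the pieces of the blocks $B_2,\dots,B_L$ are arbitrary real-analytic maps.*

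Theorem 2.2 leaves out tied embeddings. It also leaves out some clipped runs, such as those with LayerNorm and a deterministic initial gain. For these we prove a weaker statement.

**Proposition 2.4 (Remaining cases).** *Allow $U=E$. Suppose every piece of every block ends with a linear map initialized at random, plus a bias initialized at random or at zero. Train by*
$$
\theta_{\tau+1}=\theta_\tau-\eta\, b_\tau\big(\lambda\theta_\tau+u_\tau(g_0,\dots,g_\tau)\big),
$$
*where $b_\tau,\lambda$ are fixed and the $u_\tau$ come from a fixed countable family of stabilized formulas. Then the conclusion of Theorem 2.2 holds for all but countably many $\eta$.*

**Failure cases.** In a standard rotary Transformer, all positions of $a^m$ carry the same state, independent of $m$. The excluded pairs therefore do collide. A reserved start token removes them.

The condition on $D_t$ is needed as well. If $\eta_\tau\lambda=1$, AdamW sets the embeddings of all unseen tokens to zero. Finally, exceptional learning rates appear once the stabilizer is removed.

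**Proposition 2.5 (The stabilizer is needed).** *Take one attention block and one GELU MLP block, with learned positions, Gaussian matrices, unit gains and zero biases. On a one-token prompt with a one-hot label, take the step $\theta_1=\theta_0-\operatorname{sign}(g_0)$. This is the first step of Adam with $\eta=1$, $\varepsilon=0$ and the convention $0/0=0$. With positive probability, all prompts with the same length and last token then collide.*

Propositions 2.3–2.5 are proved in Appendix C.4.

## 3 Exact prompt recovery

The SipIt algorithm of Nikolaou et al. reconstructs a prompt from left to right, testing each candidate token against the observed state. Its guarantee extends to the models above.

**Corollary 3.1.** *Under the hypotheses of Theorem 2.2, the following holds almost surely. Given the trained weights and one fixed coordinate of the block-$\ell$ state at each position, SipIt recovers any prompt of length $m$ with at most $m|\mathcal V|$ exact tests.*

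*Proof.* By causality, the state at position $j$ is the last-token state of the first $j$ tokens. Once the first $j-1$ are known, the candidates are distinct prompts of equal length, so no pair of them is excluded. Exactly one matches the observation. Induct on $j$. ∎

## 4 Related work

**Injectivity of Transformers.** Madden et al. (2024) prove generic injectivity of a one-dimensional attention layer. Sutter et al. (2025) treat the full hidden-state matrix at initialization. Nikolaou et al. (2026) obtain last-token injectivity and its preservation under gradient descent. We keep their strategy of exhibiting a witness and their division of prompt pairs into two cases.

Von Strauss (2025) gives a layerwise version for updates assumed to be non-singular, leaving ReLU and clipping outside its formal scope. Hu et al. (2026) extend the theorem of Nikolaou et al., under the same assumptions, to output distributions, which we do not study. Vigasio and Li (2027) prove injectivity in the presence of diffusion noise. Their training argument uses the witness $\eta=0$, which we borrow for Proposition 2.4. They also use a large-input limit, for a different purpose.

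**Null sets and continuation.** Crăciun and Ghoshdastidar (2025) prove non-singularity of gradient descent with piecewise analytic activations for almost every step size. Xiao et al. (2023) use an almost-every-step-size argument for Adam-type methods. It is well known that large weights before a normalization receive small gradients (van Laarhoven, 2017).

Theorem 2.1 adapts the theory of multivalued functions with countably many singularities (Khovanskii, 2014) to real computations with norms. The algebraic independence used for clipping is a standard consequence of Ax (1971).

## 5 Discussion and conclusions

For the recipes in Theorem 2.2, no learning rate is exceptional. Injectivity follows from the pre-norm architecture and the behavior of the optimizer near zero gradient. The trained weights need not have a density.

The results assume exact arithmetic and give no separation margin. They do not cover post-norm models or Adam with an $\ell_2$ penalty inside the gradient. We do not know whether the countable exceptional set in Proposition 2.4 can be reduced to the rates at which weight decay erases the weights.

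## Appendix A. Preliminaries

We use the fact that a nonzero real-analytic function on a connected open set has a null zero set (Mityagin, 2015).

### A.1 Formulas and their zero sets

Formally, a formula is an ordered list of *gates*, some of which are designated as outputs. Each gate is an input coordinate, a constant, or one of the operations of Section 2 applied to earlier gates.

There are finitely many signings. Each is defined on an open set and is continuous there. Hence safe points and witnesses form open sets, and $Z(f)$ is Borel.

A *denominator* of $f$ is the formula consisting of all gates before some reciprocal, with the argument of that reciprocal as output. By considering the first failure of a signing, we get
$$
\{\text{unsafe points of }f\}=\bigcup_{q\text{ a denominator of }f}Z(q).\tag{2}
$$

**Proof of Theorem 2.1.** Restrict $f$ to a line through $x^\star$, parametrized by $z\in\mathbb R$. Suppose $Z(f)$ is uncountable on this line. Then a single signing is defined and vanishes on an uncountable set $A\subset\mathbb R$.

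We construct the following, gate by gate:

1. a connected, second-countable Riemann surface $X$ and a holomorphic map $\pi:X\to\mathbb C$ that omits only countably many values;
2. holomorphic functions $Y_k$ on $X$, one per gate, satisfying the gate relations, where the relation for a norm is $Y_k^2=\sum_jY_j^2$;
3. an uncountable set $\tilde A\subset\pi^{-1}(A)$ on which the $Y_k$ take the values given by the chosen signing.

Start with $X=\mathbb C$ and $\tilde A=A$. Inputs, constants, sums and products require no change.

For a reciprocal or meromorphic gate, the argument avoids the poles on $\tilde A$. The set where it hits a pole is therefore closed and discrete in $X$. Remove this countable set. The surface stays connected, and properties 1–3 persist.

For a norm, put $W=\sum_jY_j^2$. If $W\equiv0$, set $Y_k=0$. Otherwise remove the zeros of $W$ and pass to the double cover $\{(p,y):y^2=W(p)\}$, with $Y_k=y$. Lift the remaining points of $\tilde A$ according to the chosen signing. The cover has at most two components, each mapping onto the base. Keep one that contains uncountably many lifted points.

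At the end, the output vanishes on $\tilde A$, which has an accumulation point in $X$. It therefore vanishes on $X$.

Now take any $p\in X$ with $\pi(p)$ real. By induction, every $Y_k(p)$ is real, since both square roots of a sum of real squares are real. These values are thus the evaluation of some signing, and $\pi(p)\in Z(f)$. So $Z(f)$ contains all but countably many points of the line, contrary to the hypothesis.

Polar coordinates about $x^\star$ show that $Z(f)$ is null. ∎

Applying the theorem to $f$ and its denominators gives the following.

**Corollary A.1.** *If a formula has a safe point, then almost every point is safe. If it has a witness, then almost every point is a witness, as are all but countably many points of each line through that witness.*

### A.2 Freezing exponentials

This subsection is needed only for case (c).

**Theorem (Ax, 1971, Theorem 3).** *Let $u_1,\dots,u_r$ be real-analytic on a connected open subset of $\mathbb R^n$ and linearly independent over $\mathbb Q$ modulo constants. Then*
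$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})\ge r+\operatorname{rank}(\partial u_j/\partial x_k).
$$

A *frozen version* of a formula replaces each of its $\exp$ gates by a positive constant.

**Lemma A.2.** *Let $q$ be a formula on $\mathbb R^n$ that uses only sums, products, reciprocals, norms and $\exp$. If $Z(q)$ has positive measure, then $Z(q^*)$ has nonempty interior for some frozen version $q^*$.*

*Proof.* **1) An analytic branch.** Some signing is defined and vanishes on a set $A$ of positive measure. We find a connected open set $\Omega$, meeting $A$ in positive measure, on which all its gates are analytic.

Proceed gate by gate. At a reciprocal, remove the zeros of its argument. At a norm whose radicand is not identically zero, remove the null zero set of the radicand. Each time, keep a component that meets $A$ in positive measure. The output is then identically zero on $\Omega$.

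**2) Independence.** Among the arguments of the $\exp$ gates, choose a basis $u_1,\dots,u_r$ of their rational span modulo constants. Put $T_j=e^{u_j}$. Every $\exp$ gate is a constant times a product of rational powers of the $T_j$. By induction, every gate is algebraic over $\mathbb R(x,T)$.

Choose real $\mu_1,\dots,\mu_n$ such that $u_1,\dots,u_r,\mu_1x_1,\dots,\mu_nx_n$ remain independent modulo constants. Each $\mu_k$ need only avoid a countable set. By Ax's theorem, these functions and their exponentials have transcendence degree at least $r+2n$.

Discard the $n$ functions $e^{\mu_kx_k}$, and recall that the $u_j$ are algebraic over $\mathbb R(x,T)$. It follows that the $n+r$ functions $x,T$ are algebraically independent.

**3) Specialization.** Each gate $y$ has a minimal polynomial over $\mathbb R(x,T)$. Clear denominators, and choose $x^\star\in\Omega$ at which every gate is a simple root of its polynomial. The implicit function theorem gives analytic functions $Y(x,\tau)$ near $(x^\star,T(x^\star))$, algebraic over $\mathbb R(x,\tau)$, with $Y(x,T(x))=y(x)$.

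An analytic algebraic function that vanishes on the graph $\tau=T(x)$ is identically zero. Otherwise the nonzero constant term of its minimal polynomial would vanish on that graph, contradicting step 2.

Hence the functions $Y$ satisfy all algebraic gate relations, their output is zero, and those belonging to $\exp$ gates are constants times products of rational powers of $\tau$. Fix $\tau=T(x^\star)$. The values $Y(x,\tau)$ then form a signed evaluation of a frozen version, with output zero for all $x$ near $x^\star$. ∎

## Appendix B. Transformer language model

**Definition B.1 (Blocks).** A formula is *regular* if every point is safe and no norm gate vanishes under any signing. A *block* is a causal map $B(X;\xi)\in\mathbb R^{m\times d}$ of an input $X\in\mathbb R^{m\times d}$ and parameters $\xi$. At each $(X,\xi)$ it agrees with one of countably many regular formulas, called its *pieces*. Backpropagation differentiates the piece in use.

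Softmax attention and MLPs with GELU, SiLU, SwiGLU or $\tanh$ have one piece for each length $m$. ReLU, leaky ReLU and squared ReLU have one for each activation pattern. Top-$k$ mixtures of experts have one for each routing pattern. The gain and bias of the preceding normalization are part of $\xi$.

**Definition B.2 (Model).** Let $d\ge4$ and $\varepsilon_N>0$. Let $C$ be the centering projection (LayerNorm) or the identity (RMSNorm), and put
$$
N_\rho(h)=\frac{Ch}{\sqrt{\|Ch\|^2/d+\rho^2\varepsilon_N}}.
$$
The usual normalization is $N_1$, applied row by row.

A prompt $s$ has length $m\ge1$ and tokens in a finite vocabulary $\mathcal V$. With learned positions, $m$ is bounded and $h_j^0=E_{s_j}+P_j$. With rotary positions, $m$ is unrestricted and $h_j^0=E_{s_j}$. For $\ell\in[L]$, set
$$
h^\ell=h^{\ell-1}+B_\ell\big(N_1(h^{\ell-1});\xi_\ell\big),\qquad r^\ell(s;\theta)=h^\ell_m .
$$
The logits are $z(s)=U\big(\gamma\odot N_1(h_m^L)+\beta\big)$, where $\beta$ may be absent. The embeddings, the individual blocks and the readout share no parameters.

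The first block is standard causal multi-head attention on the rows $\gamma'\odot N_1(h_j^0)+\beta'$, with matrices $W_Q,W_K,W_V,W_O$. Heads may share keys and values, and $\beta'$ may be absent.

In the rotary case, queries and keys at position $j$ are multiplied by $R^j$. Here $R$ is orthogonal and rotates some plane by an angle $\omega\notin\pi\mathbb Q$. The standard choice of frequencies includes $\omega=1$.

A loss is a finite sum $\sum_k a_k\operatorname{CrossEntropy}(\operatorname{softmax}z(s^{(k)}),p_k)$, with real weights $a_k$ and probability vectors $p_k$.

**Assumption B.3 (Initialization).** Each tensor starts either at random or at a deterministic value, and the random tensors have a joint density. The embeddings and the four matrices of $B_1$ are random. If $\gamma'$ is deterministic, its entries are nonzero. Each of $\beta'$, $\beta$ and $U$ is either random or zero. All tensors may be trained.

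## Appendix C. Almost-sure injectivity

### C.1 Reduction to one witness

Fix $t,\ell,i$ and a non-excluded pair $s\ne s'$. Fix also the losses and the pairs $(D_\tau,F_\tau)$ up to time $t$. Finally, fix the piece used in each evaluation of a block, both during training and on $s,s'$.

There are countably many such choices, and every run follows one of them. It suffices to show that each choice has a null collision set. From now on we use the chosen formulas at every initialization, whether or not a run would select them there.

Write $\theta=(e,\xi,\psi)$ for the embeddings, blocks and readout. For $\rho>0$, put $\tilde e=\rho e$ and $\tilde h=\rho h$. Then $N_1(h)=N_\rho(\tilde h)$, so
$$
\tilde h^k=\tilde h^{k-1}+\rho B_k\big(N_\rho(\tilde h^{k-1});\xi_k\big).\tag{3}
$$
Let $\tilde{\mathcal L}_\tau(\rho,\tilde e,\xi,\psi)$ be the loss in these variables. Training becomes
$$
\begin{gathered}
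g_\tau=\big(\rho\nabla_{\tilde e}\tilde{\mathcal L}_\tau,\ \nabla_\xi\tilde{\mathcal L}_\tau,\ \nabla_\psi\tilde{\mathcal L}_\tau\big),\\
\tilde e_\tau=D_\tau\tilde e_0+\rho F_\tau^{e},\qquad(\xi,\psi)_\tau=D_\tau(\xi,\psi)_0+F_\tau^{\xi,\psi}.
\end{gathered}\tag{4}
$$
The gradients are formulas. Indeed, the derivative of a loss term in its logits is $a_k(\operatorname{softmax}z-p_k)$, and the chain rule can be applied gate by gate. For a norm gate $y$ we use $\partial y=\sum_jy_j\,\partial y_j/y$, which holds for either sign and introduces no new norm. Thus every signing computes the true gradient of the correspondingly signed network.

Let $x$ list the random coordinates of $(\tilde e_0,\xi_0,\psi_0)$. Define a formula $f(\rho,x)$ that runs (3)–(4) up to time $t$, with gates listed in order of computation, and then compares the prompts.

- **Case A.** The last tokens differ, or positions are learned and the lengths differ. Let $f$ be the $i$-th coordinate of the difference of the last rows of $\tilde h^\ell$.
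- **Case B.** Otherwise the last rows of $h^0$ coincide. Let $f$ be the $i$-th coordinate of the difference of the last rows of $\sum_{k\le\ell}B_k$.

For $\rho>0$, $f$ is a positive multiple of $r_i^\ell(s;\theta_t)-r_i^\ell(s';\theta_t)$. The formula involves no division by $\rho$.

**It suffices to find a witness $(0,x^\star)$.** By openness, $(\rho,x^\star)$ is then a witness for some $\rho>0$. For this $\rho$, the set $Z(f(\rho,\cdot))$ is null by Theorem 2.1. Since $x$ is an invertible linear function of the random coordinates of $\theta_0$, the collision set is null.

Call $\tilde e_0$ *nondegenerate* if $C\tilde h_j^0\ne0$ for all the finitely many rows that occur when the embeddings at each time $\tau\le t$ are $D_\tau\tilde e_0$. Almost every $\tilde e_0$ is nondegenerate.

### C.2 Witness construction: the body

**Lemma C.1.** *Evaluate the final comparison at $\rho=0$ with body $D_t(\tilde e_0,\xi_0)$. For almost every initial body, it is defined and nonzero under every signing.*

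*Proof.* The map $D_t$ preserves Assumption B.3, so we may omit it. Fix a signing. At $\rho=0$, equation (3) gives $\tilde h^k=\tilde h^0$ for all $k$. In Case A, $f$ is then a nonzero linear function of $\tilde e$.

In Case B, every block reads the normalized embeddings directly. Hence
$$
f=(W_O\Delta)_i+\text{terms independent of }W_O,
$$
where $\Delta$ is the difference of the concatenated head outputs of $B_1$ at the last positions. By Fubini's theorem, it suffices to show that $\Delta\ne0$ almost everywhere.

The function $\Delta$ is analytic wherever the centered embedded rows of $s$ and $s'$ are nonzero. This domain is connected, since its complement is a finite union of subspaces of codimension at least $3$. We therefore need only one point with $\Delta\ne0$. Take $\beta'=0$ and $\gamma'$ with nonzero entries, and absorb $\gamma'$ into the matrices.

**Learned positions.** The prompts have equal length, and $s_p=a\ne b=s'_p$ for some $p$. Set $W_Q=W_K=0$, so that attention is uniform. In the difference of the sums of normalized rows, the only term that depends on $\tilde P_p$ is
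$$
\varsigma N_0(\tilde E_a+\tilde P_p)-\varsigma'N_0(\tilde E_b+\tilde P_p),\qquad\varsigma,\varsigma'\in\{\pm1\}.
$$
Take $\tilde E_a=u=-\tilde E_b$ with $0\ne u\in\operatorname{range}C$, and take the other positional rows generic. At $\tilde P_p=0$ this term is $(\varsigma+\varsigma')N_0(u)$. At $\tilde P_p=2u$ it is $(\varsigma-\varsigma')N_0(u)$.

These values differ, so the difference of the sums is nonzero for one of the two choices. A suitable $W_V$ gives $\Delta\ne0$.

**Rotary positions.** Let the lengths be $m\le m'$, and index positions by their distance $k\ge0$ from the end. Choose orthonormal $u_1,u_2,u_3\in\operatorname{range}C$ and distinct numbers $c_a\in(0,1)$. Set
$$
\tilde E_a=u_1+c_au_2+\sqrt{1-c_a^2}\,u_3 .
$$
These vectors have equal norms. In one head, let queries and keys read the $u_1$-coordinate and write into the plane rotated by $\omega$. Let values read the $u_2$-coordinate.

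Write $\varsigma_k$ for the normalization sign and $a(k)$ for the token at distance $k$ in $s$. We can arrange scores $\langle q,v_k\rangle$ and scalar values $\alpha_k$, where
$$
v_k=\varsigma_0\varsigma_kR^{-k}v,\qquad\alpha_k=\varsigma_kc_{a(k)} .
$$
Here $v$ is a fixed unit vector in the plane and $q$ is an arbitrary vector in it. Define $v'_l,\alpha'_l$ in the same way for $s'$. If the head outputs agree for all $q$, then clearing denominators gives
$$
\sum_{k<m,\ l<m'}(\alpha_k-\alpha'_l)\,e^{\langle q,\,v_k+v'_l\rangle}\equiv0 .
$$
Call $(k,l)$ *isolated* if no other pair has the same vector $v_k+v'_l$. Exponentials with distinct exponent vectors are linearly independent. An isolated pair therefore has $\alpha_k=\alpha'_l$, and so its two tokens are equal.

Since $\omega\notin\pi\mathbb Q$, vectors with different indices are never parallel. Moreover, a nonzero sum of two planar unit vectors determines them up to order. So a pair $(k,l)$ with nonzero sum can share that sum only with $(l,k)$, and only if $v_k=v'_k$ and $v_l=v'_l$.

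Let $k<m$. If $v_k=v'_k$, then $(k,k)$ is isolated. Otherwise $k\ne0$, and $(k,0)$ and $(0,k)$ are isolated, so both tokens at distance $k$ equal the common last token. Either way, the prompts agree at distance $k$.

Since $s\ne s'$, it follows that $m<m'$. Every pair $(k,l)$ with $l\ge m$ is isolated, so all tokens of both prompts are equal. This is the excluded case. ∎

### C.3 Witness construction: the readout

**Proof of Theorem 2.2(a).** Take $\rho=0$, a nondegenerate initial body as in Lemma C.1, and $U=0$, $\gamma=\beta=0$. Assumption B.3 permits this choice because $\gamma$ is random.

Each term of the logits contains two factors from the readout. All gradients therefore vanish, under every signing. Since the $F_\tau$ are stabilized, induction shows that every update is defined, the readout stays zero, and the body at time $\tau$ is $D_\tau(\tilde e_0,\xi_0)$. By Lemma C.1, this point is a witness. ∎

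In cases (b) and (c), we may now assume that $\gamma$ starts at a deterministic value. Take $\rho=0$ and a nondegenerate $\tilde e_0$.

The loss is then independent of $\xi$, so the body gradient in (4) is zero. By separability, the body formulas receive zero input. They are therefore defined, and the body at time $\tau$ is $D_\tau(\tilde e_0,\xi_0)$, as long as no clipping factor or column formula has divided by zero.

These remaining gates belong to a smaller formula $H$, the *readout recursion*, whose inputs are $\tilde e_0$ and the random coordinates of $\psi_0$. For sample $k$ at time $\tau$, it applies $N_0$ to the last embedded row to obtain $n_{\tau k}$. It then computes
$$
w_{\tau k}=a_k\big(\operatorname{softmax}(U(\gamma\odot n_{\tau k}+\beta))-p_k\big).
$$
The gradient of column $j$ is
$$
\Big(\sum_k(\gamma_jn_{\tau k,j}+\beta_j)w_{\tau k},\quad\sum_kn_{\tau k,j}\langle U_j,w_{\tau k}\rangle,\quad\sum_k\langle U_j,w_{\tau k}\rangle\Big).\tag{5}
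$$
If there is no bias, set $\beta_j=0$ and omit the last entry. Finally, $H$ clips and updates the columns.

Every signing of $f$ at $\rho=0$ restricts to a signing of $H$. By Lemma C.1, a witness exists once we show that **almost every point is safe for $H$**.

We use (2). Softmax denominators are positive, and the denominators in $N_0$ vanish only on a null set. It remains to treat the column formulas and the clipping factors.

**Lemma C.2 (Small columns).** *For every $\bar\kappa\ge1$ there is $\alpha>0$ with the following property. Suppose that $\|U_j\|,|\beta_j|\le\alpha$ initially and that all $|n_{\tau k,j}|\le\alpha$. If the clipping factors computed so far have modulus at most $\bar\kappa$, then no signing of $H$ has its first failure in a formula for column $j$. The same holds for frozen versions of $H$.*

*Proof.* Whatever the other columns do, $\|w_{\tau k}\|\le2|a_k|$ whenever $w_{\tau k}$ is defined. Under each signing, the formulas for column $j$ are defined and continuous near the origin, and they vanish at the origin.

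Let $\alpha\to0$ and induct on $\tau\le t$, using (5). The gradients of column $j$, and the parameters $U_j$ and $\beta_j$, tend to zero uniformly, while $\gamma_j$ stays bounded. For small $\alpha$, all inputs to the column formulas thus lie in a safe neighborhood of the origin. ∎

**Proof of Theorem 2.2(b).** Let $q$ be a denominator of $H$ belonging to column $j$. Choose all embedding rows in the nonzero subspace $\{y:y_j=0,\ \sum_ky_k=0\}$, generically so that $\tilde e_0$ is nondegenerate. Take $U_j=0$ and $\beta_j=0$.

Then all $n_{\tau k,j}$ vanish. By Lemma C.2 with $\bar\kappa=1$, the set $Z(q)$ misses a neighborhood of this point. It is null by Theorem 2.1. ∎

With clipping, the factor $c/(\varepsilon_c-\|g_\tau\|)$ can be unbounded. We control it by using another column to keep $\|g_\tau\|$ away from $\varepsilon_c$.

**Lemma C.3.** *In case (c), every frozen version $H^*$ of $H$ has a safe point.*

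*Proof.* **1) Rescaling two columns.** In $H^*$, the vectors $w_{\tau k}$ are constants, so the gates computing logits can be dropped. Let $e_j$ be the $j$-th column of the stacked initial embedding matrices $\tilde e_0$. Since $C=I$,
$$
n_{\tau k,j}=\frac{\lambda_{\tau k}(e_j)}{\nu_{\tau k}},\qquad\nu_{\tau k}=\pm\Big(\frac1d\sum_{j'}\lambda_{\tau k}(e_{j'})^2\Big)^{1/2},
$$
where $\lambda_{\tau k}$ is a nonzero linear functional independent of $j$. Define the linear map $M_\tau=\sum_kw_{\tau k}\lambda_{\tau k}/\nu_{\tau k}$. The gradient of column $j$ is
$$
\big(\gamma_jM_\tau e_j,\ \langle U_j,M_\tau e_j\rangle\big).
$$
For $j=1,2$, substitute $e_j=\delta\bar e_j$ and $U_j=\bar U_j/\delta$. The gradient becomes
$$
\big(\delta\gamma_jM_\tau\bar e_j,\ \langle\bar U_j,M_\tau\bar e_j\rangle\big),
$$
and the update becomes $\bar U_j(\tau)=d_\tau\bar U_j(0)+\delta F_\tau^{U_j}$, with $d_\tau\ne0$.

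The rewritten formula has no division by $\delta$. It suffices to find a safe point with $\delta=0$. By openness, the point stays safe for small $\delta\ne0$, where the substitution can be undone.

**2) Bounding the clipping factors.** Set $\delta=0$. The maps $M_\tau$ now depend only on $e_3,\dots,e_d$ and the signing, and the $\nu_{\tau k}$ are nonzero almost everywhere.

Fix a column $p$ and choose $j\in\{1,2\}\setminus\{p\}$. Let $\bar\kappa=\max(1,c/\varepsilon_c)$, and take $\alpha$ from Lemma C.2. The proof of that lemma applies unchanged to the columns $3,\dots,d$ of the present formula.

Choose a nonempty open set $\Omega$ of values $(e_3,\dots,e_d)$ on which all $\nu_{\tau k}\ne0$. If $p\ge3$, require also that $|n_{\tau k,p}|\le\alpha$. This is possible because $d\ge4$: take $e_p$ near zero and another of these columns generic.

There are finitely many signed versions of the $M_\tau$, all continuous. Shrink $\Omega$ so that each vanishes either everywhere or nowhere on it. At one point of $\Omega$, choose $\bar e_j$ and $\bar U_j(0)$ generically, and scale the latter until
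$$
|d_\tau\langle\bar U_j(0),M_\tau\bar e_j\rangle|>2\varepsilon_c
$$
for every nonzero $M_\tau$.

On a neighborhood of these choices, every computed gradient satisfies $g_\tau=0$ or $\|g_\tau\|>2\varepsilon_c$, whatever the remaining inputs are. Thus $|\varepsilon_c\pm\|g_\tau\||\ge\varepsilon_c$. No clipping denominator vanishes there, and all clipping factors have modulus at most $\bar\kappa$.

**3) The column denominators.** If $p\ge3$, take $U_p(0)$ small and apply Lemma C.2. If $p\le2$, take $\bar U_p(0)$ and $\bar e_p$ small. The gradients $(0,d_\tau\langle\bar U_p(0),M_\tau\bar e_p\rangle)$ are then small, also after clipping.

Either way, we obtain a nonempty open set missed by $Z(q)$ for every clipping denominator $q$ and every denominator $q$ of column $p$. These sets $Z(q)$ are null by Theorem 2.1. Since $p$ was arbitrary, almost every point with $\delta=0$ is safe. ∎

**Proof of Theorem 2.2(c).** Suppose a denominator $q$ of $H$ has a set $Z(q)$ of positive measure. The only transcendental gates of $H$ are the exponentials in softmax. By Lemma A.2, $Z(q^*)$ has nonempty interior for some frozen version $q^*$.

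Extend $q^*$ to a frozen version $H^*$ by replacing the later exponentials by $1$. Then $H^*$ has a nonempty open set of unsafe points. This contradicts Lemma C.3 and Corollary A.1. Hence almost every point is safe for $H$. ∎

### C.4 Proofs of the remaining statements

**Proof of Proposition 2.3.** Use only the positive signing. The updates are linear and act coordinatewise. So $f$ is real-analytic for $\rho>0$, and it is continuous at points with $\rho=0$ and nondegenerate embeddings.

At such points the body gradient vanishes, and the body at time $t$ is $D_t(\tilde e_0,\xi_0)$. The proof of Lemma C.1 does not use meromorphy of the later blocks, so $f(0,x^\star)\ne0$ for some such point. For small $\rho>0$, $f(\rho,\cdot)$ is therefore a nonzero real-analytic function. Its zero set is null. ∎

**Proof of Proposition 2.4.** Fix the discrete choices as before. Let $f(\eta,x)$ be the unscaled coordinate difference at time $t$, where $x$ lists the random initial coordinates. At $\eta=0$, the parameters do not move.

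If also $x=0$, then all hidden states, $U$ and $\beta$ are zero. Both factors in $U(\gamma\odot N_1(h)+\beta)$ vanish, so all gradients vanish and the point is safe. By Corollary A.1, $(0,x)$ is safe for almost every $x$.

Next, apply Appendices C.1 and C.2 with $t=0$, where the readout plays no role. They show that all signed differences at initialization are nonzero for almost every $x$. Hence $f$ has a witness $(0,x^\star)$.

By Corollary A.1, $(\eta,x^\star)$ is a witness for all but countably many $\eta$. For each such $\eta$, the set $Z(f(\eta,\cdot))$ is null. Take the union of the exceptional sets over the countably many discrete choices. ∎

**Proof of Proposition 2.5.** Set the MLP weights to zero. Choose the embedded training token $h$ so that $y=N_1(h)$ has no zero entry.

Let $b$ be the gradient of the loss with respect to the final state, evaluated at $h$. We can make $b\ne0$ as follows. Let $p$ be the label, take $0\ne v\in\operatorname{range}C$ orthogonal to $y$, and put $U=(\mathbf 1/|\mathcal V|-p)v^\top$. The logits vanish, and $b$ is a positive multiple of $v$.

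On a one-token prompt, attention returns $W_OW_V(\gamma'\odot y+\beta')$. Choose $W_OW_V=\tau by^\top$. Then
$$
\frac{\partial\mathcal L}{\partial\gamma'_j}=\tau\langle b_\tau,b\rangle\,y_j^2,
$$
where $b_\tau$ is the gradient at the new final state, and $b_\tau\to b$ as $\tau\to0$. For small $\tau>0$, all these derivatives are positive. This is an open condition on the random matrices, so it has positive Gaussian probability.

On this event, the step sends $\gamma'$ from $\mathbf 1$ to $0$. The attention output then no longer depends on the prompt. Since the MLP acts on each position separately, the last-token state depends only on the last token and the length. ∎
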